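\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\leads}{\rightsquigarrow}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{\bf A Smooth Connecting Lemma and Exact Motion Planning for Generic Control-Affine Hybrid Systems with Interior Resets}
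\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that, for generic systems in a broad class, the HyRRT motion planner needs no inflation of the flow and jump sets. The systems have smooth control-affine flows with at least one input, a compact flow set, and jumps from the boundary of that set to its interior. For a fixed initial state and a residual set of such systems in the $C^\infty$ topology, the following are equivalent for every open final set and closed unsafe set: the inflated problem is solvable with a fixed safety margin, however small the inflation; the original problem is solvable; and HyRRT, simulating the original system exactly, finds a motion plan with exponentially decaying failure probability. No transversality is assumed, and the duration and number of jumps of the inflated plans may be unbounded. The main tool is a connecting lemma. For a dense set of flow maps, it turns arbitrarily accurate approximate plans, of any length, into an exact plan of a $C^\infty$-close system. One scalar input suffices in every dimension.
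\end{abstract}

\section{Introduction}

A motion planner should return a trajectory that the system can execute, and it should find one whenever one exists. For continuous-time systems, the rapidly-exploring random trees (RRT) algorithm \cite{LK} does so with probability tending to one, provided that some plan has positive clearance \cite{Kleinbort}. Hybrid systems with impacts have no such clearance, because a plan has to reach the boundary of the flow set in order to jump.

Wang and Sanfelice \cite{WS,WS2} introduced HyRRT and proved it probabilistically complete after the flow and jump sets are inflated by some $\delta>0$. The plan it returns is a solution of the inflated system, which leaves two questions. Can the inflation be dropped? And if the inflated problem is solvable for every $\delta$, is the original problem solvable? Both answers are negative for particular systems (Section~\ref{sec:problem}). Semicontinuity results for hybrid systems \cite{GST,AS} address the second question on a bounded hybrid time horizon. A planner has no such bound, and its plans can become longer as $\delta$ decreases.

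On an unbounded horizon, the second question compares chain reachability \cite{KGK,GT} with true reachability. Verification procedures such as those in \cite{Fraenzle,Ratschan} are shown to terminate by assuming that the answer is robust to perturbations. To show that this robustness is generic, one needs a connecting lemma, that is, a small change of the system that turns approximate trajectories into true ones. For diffeomorphisms, Bonatti and Crovisier \cite{BC}, building on \cite{Hayashi}, proved such a lemma in the $C^1$ topology. Its extension to smoother topologies is tied to the $C^r$ closing problem. For control systems, the closest result is due to Colonius and Kliemann \cite{CK}: chain control sets are closures of control sets for all but countably many input bounds, under an inner pair condition. That condition asks that a larger input bound make a neighborhood of the trajectory's endpoint reachable. It can fail along singular trajectories (Example~\ref{ex:drift}), and it does not address guards.

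This paper proves a connecting lemma in the $C^\infty$ topology without an inner pair condition (Theorem~\ref{thm:connect}). It concerns control-affine hybrid systems with at least one input, a compact flow set, and resets into the interior of the flow set, and it holds for a dense set of flow maps. As a consequence, for a fixed initial state, both questions have positive answers for a residual set of such systems (Theorem~\ref{thm:main}). Here the final set is open, the unsafe set is closed, and the inflated plans keep a fixed safety margin.

Three perturbations are involved. First, an oscillating input produces a drift along a double Lie bracket, but with one sign only. Subtracting a small multiple of that bracket from the flow map makes both signs available, so errors can be corrected indefinitely. Second, moving the resets slightly backward along the flow leaves room to correct errors at jumps, which reduces the problem to finitely many jumps. Third, the guard is pushed in at those jumps and pulled back elsewhere.

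Section~\ref{sec:prelim} fixes notation and the class of systems. Section~\ref{sec:problem} states the problem, and Section~\ref{sec:alg} recalls HyRRT. Section~\ref{sec:analysis} contains the results and their proofs. Section~\ref{sec:ex} treats systems whose flow map is prescribed.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

The closed unit ball is $\B$, and covectors are rows. The flow of a vector field $X$ is $e^{sX}$, and $[X,Y]=DY\,X-DX\,Y$. Smooth means $C^\infty$. Spaces of smooth maps carry the topology of uniform convergence of all derivatives on compact sets. A set is residual if it contains a countable intersection of open dense sets.

\subsection{Preliminaries}

Fix $n,m\ge1$, a closed ball $Q\subset\R^n$, a point $x_0\in\interior Q$, and a compact convex set $U\subset\R^m$ with $0\in\interior U$. We consider hybrid systems \cite{GST}
\begin{equation}\label{eq:H}
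\Hs:\left\{
\begin{aligned}
\dot x&=f(x,u):=f_0(x)+\textstyle\sum_{i=1}^m u_if_i(x) &\quad &(x,u)\in C,\\
x^+&=g(x,u) &&(x,u)\in D,
\end{aligned}\right.
\end{equation}
where
\[
C=\{(x,u)\in Q\times U: h(x)\ge0\},\qquad
D=\{(x,u)\in Q\times U: h(x)=0,\ \kappa(x,u)\ge0\}.
\]
The projections of $C$ and $D$ to $\R^n$ are $C'$ and $D'$, and $C^\circ:=\{x\in Q:h(x)>0\}$.

\begin{definition}[Systems with interior resets]\label{def:class}
The set $\HH$ consists of the smooth data $(f_0,\dots,f_m,g,h,\kappa)$ such that $h<0$ on $\partial Q$, $x_0\in C^\circ$, and $g(D)\subset C^\circ$.
\end{definition}

By compactness, $C$ and $D$ depend upper semicontinuously on the data. Hence $\HH$ is open in a Fr\'echet space, and its residual subsets are dense. The set $C'$ may be disconnected, so several modes can be modeled. The systems with $D=\emptyset$, which are continuous-time systems with a state constraint, form an open subset of $\HH$.

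All solutions in this paper have compact hybrid time domains. A solution is thus a finite concatenation of jumps and of flows with measurable inputs. A flow may touch $\{h=0\}$, or slide along it, without jumping.

\begin{definition}[Inflations]
For $\delta>0$, let $C_\delta=C+(\delta\B\times\delta\B)$ and $D_\delta=D+(\delta\B\times\delta\B)$. The inflation introduced in \cite{WS} is $\Hs_\delta=(C_\delta,f,D_\delta,g)$. The \emph{disturbed inflation} $\widehat\Hs_\delta$ is
\[
\dot x\in f(x,u)+\delta\B\quad (x,u)\in C_\delta,\qquad\quad
x^+\in g(x,u)+\delta\B\quad (x,u)\in D_\delta .
\]
\end{definition}

Solutions of $\Hs$ are solutions of $\Hs_\delta$, and these are solutions of $\widehat\Hs_\delta$. For small $\delta$, all of them stay in $Q$.

\begin{definition}[Transversal solution]
A solution of $\Hs$ is \emph{transversal} if its input is piecewise constant and $h>0$ at all of its states, except at each state $x$ from which it jumps. At such a state, $\nabla h(x)\cdot f(x,u)<0$ for the last input $u$ of the preceding flow, and $\kappa(x,v)>0$ for the jump input $v$.
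\end{definition}

\section{Problem Statement and Examples}\label{sec:problem}

\begin{problem}\label{prob}
Given $\Hs\in\HH$, an open final set $X_f\subset\R^n$, and a closed unsafe set $X_u\subset\R^n$, find a \emph{motion plan}: a solution that starts at $x_0$, avoids $X_u$, and ends in $X_f$.
\end{problem}

Motion plans for $\Hs_\delta$ and $\widehat\Hs_\delta$ are defined in the same way. A plan has \emph{margin} $\delta'$ if all its states are at distance at least $\delta'$ from $X_u$, and its last state is at distance at least $\delta'$ from $\R^n\setminus X_f$. The margin does not involve $C$ or $D$, and every plan has some positive margin. In the next two examples, $U=[-1,1]$ and $X_u=\emptyset$.

\begin{example}[Every inflation has a plan, but $\Hs$ has none]\label{ex:false}
Let $Q=[-4,4]$, $f=-2x+ux$, $h=x(3-x)$, $\kappa=1$, $g=2$, $x_0=1$, and $X_f=(3/2,5/2)$. Solutions of $\Hs$ from $x_0$ decrease and stay positive, so they never jump. For every $\delta>0$, a solution of $\Hs_\delta$ reaches $[0,\delta]$ and jumps to $2$.
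\end{example}

\begin{example}[$\Hs$ has a plan, but no transversal one]\label{ex:graze}
Let $Q=3\B\subset\R^2$, $f=(1,ux_2)$, $h=(4-|x|^2)(|x|^2-x_2)$, $\kappa=2-|x|^2$, $g=(0,-1)$, and $x_0=(-1,0)$. Let $X_f$ be a small open ball around $(0,-1)$. Every plan follows the horizontal axis and jumps at the origin, where the axis is tangent to the guard. A flow of uniformly random duration ends there with probability zero.
\end{example}

\section{HyRRT without Inflation}\label{sec:alg}

We run the algorithm of \cite{WS} on $\Hs$ itself, with its nearest-neighbor constraint sets equal to $C'$ and $D'$. The parameters are $p_n\in(0,1)$ and $T_m>0$. The search tree is rooted at $x_0$, and each iteration proceeds as follows.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=50pt]
\item Choose the set $C'$ with probability $p_n$, and $D'$ otherwise. Draw $x_{rand}$ from the chosen set.
\item Among the vertices in that set, select one nearest to $x_{rand}$. If there is none, end the iteration.
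\item Flow from this vertex if it is not in $D'$, and otherwise choose at random between flowing and jumping. To flow, draw $u\in U$ and $t\in[0,T_m]$, and apply $u$ for time $t$ or until the solution cannot continue in $C$. To jump, draw $u\in U$ and apply $g$ if $(x,u)\in D$.
\item If the new segment avoids $X_u$, add it to the tree.
\end{enumerate}
The algorithm succeeds when a vertex lies in $X_f$. The path to that vertex is then a motion plan for $\Hs$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
Flows and jumps are simulated exactly. Each random choice is a fresh draw from a fixed distribution with full support in the relevant set.
\end{assumption}

\section{Probabilistic Completeness Analysis}\label{sec:analysis}

\subsection{Transversal Motion Plans}

Transversal plans can be handled by the chain-of-balls argument of \cite{Kleinbort,WS}.

\begin{lemma}\label{lem:trans}
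Suppose that $\Hs\in\HH$ has a transversal motion plan for $(X_f,X_u)$. Then so does every system near $\Hs$. Moreover, there are $a,b>0$ such that HyRRT, run on $\Hs$, fails after $k$ iterations with probability at most $ae^{-bk}$.
\end{lemma}

\begin{proof}
Cut the plan into steps joining states $q_0=x_0,q_1,\dots,q_N$. Each step is a jump, or a flow with constant input and duration in $(0,T_m)$. For a flow that precedes a jump, increase the nominal duration slightly, keeping it below $T_m$. Now change its initial state, its input, its duration, and the data slightly. Then $h$ remains positive until shortly before the nominal impact, and decreases strictly through zero. So the flow stops on $\{h=0\}$ near the nominal impact state, where $\kappa>0$ for inputs near the nominal jump input. Along the other flows, $h$ remains positive. Every step therefore depends continuously on these quantities, and the first claim follows by induction.

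By the same continuity, choose $r_N,\dots,r_0>0$, in this order, as follows. Call a vertex \emph{$i$-good} if it lies in $q_i+r_i\B$, and also in $D'$ when the step from $q_i$ is a jump. We require that $q_N+r_N\B\subset X_f$. We also require that the step from $q_i$ avoid $X_u$ and end at an $(i+1)$-good vertex whenever its input and duration are within $r_i$ of the nominal ones and it starts in $q_i+3r_i\B$ (and in $D'$, for a jump).

Suppose that the tree has an $i$-good vertex, that Step 1 chooses the set matching the step from $q_i$, and that $|x_{rand}-q_i|\le r_i$. Then the selected vertex is within $3r_i$ of $q_i$. So there is $\pi>0$ such that, given any past with an $i$-good vertex, $i<N$, the next iteration creates an $(i+1)$-good vertex with probability at least $\pi$. The failure probability is thus at most $\Pr(\mathrm{Bin}(k,\pi)<N)\le2^N(1-\pi/2)^k$.
\end{proof}

\subsection{Correcting Errors along Flows}

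Write $f_u=f(\cdot,u)$, and define
\[
W(x,u):=[f_1,[f_1,f_u]](x),\qquad f^\theta:=f+\theta W\quad(\theta\in\R).
\]
The map $W$ is affine in $u$ and does not depend on $u_1$. Hence $f^\theta$ is control-affine, and its first input field is still $f_1$. In this subsection, we multiply the $f_i$ by a compactly supported function equal to one near $Q$, so that all flows are complete.

\begin{definition}[Nondegenerate flow map]\label{def:nd}
A \emph{degenerate extremal} is a solution, on an interval of positive length and with bounded measurable $u$, of
\begin{equation}\label{eq:ext}
\dot x=f(x,u),\quad \dot p=-p\,Df_u(x),\quad p\ne0,\qquad
pf_1(x)=\dots=pf_m(x)=pW(x,u)=0\ \text{ a.e.}
\end{equation}
The map $f$ is \emph{nondegenerate} if it has no degenerate extremal with $x$ in $Q$ and $u$ in $U$.
\end{definition}

This condition allows singular trajectories of any corank. Proposition~\ref{prop:dense} shows that it holds on a dense set.

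Given $\tau>0$, let $E^\theta(x,u)$ be the state at time $\tau$ of the system $f^\theta$, started at $x$ with the input signal $u$. Let $Z$ be the set of pairs $z=(x,u)$, with $u:[0,\tau]\to U$ measurable, whose trajectory under $f$ stays in $Q$.

The next lemma is the main step. Its proof uses Goh's transformation \cite{Goh}. The bracket $W$ is that of the generalized Legendre--Clebsch condition, and working in the kernel of the first variation is standard in second-order theory \cite[Ch.~20]{AgS}. What we need in addition is an estimate that is uniform over all trajectories, including nearly singular ones.

\begin{lemma}\label{lem:open}
Let $f$ be nondegenerate and $\tau>0$. There are $c,L,\eps_0>0$ with the following property. If $(x,u)\in Z$, $0<\eps\le\eps_0$, $\theta\in\{0,\eps\}$, and $|y-E^\theta(x,u)|\le c\eps$, then there is $u':[0,\tau]\to\R^m$ such that
\[
\|u'-u\|_\infty\le L\sqrt\eps\qquad\text{and}\qquad E^{\theta-\eps}(x,u')=y .
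\]
\end{lemma}

\begin{proof}
Give the inputs the weak-$*$ topology. Solutions of an equation that is affine in the input depend continuously on the input in this topology, so $Z$ is compact. It suffices to find constants that work on a neighborhood of a given $\bar z\in Z$.

\emph{Expansion.} Let $\omega:[0,\tau]\to\R$ be Lipschitz with $\omega(0)=\omega(\tau)=0$, let $\mu:[0,\tau]\to\R^m$ be bounded and measurable, and set
\begin{equation}\label{eq:uprime}
u'=u+\sqrt\eps\,(\dot\omega,0,\dots,0)+\eps\mu .
\end{equation}
Write the trajectory of $f^{\theta-\eps}$ with input $u'$ as $e^{\sqrt\eps\,\omega(t)f_1}(\xi(t))$. Then $\xi$ has the same endpoints as that trajectory, and its vector field is the pullback of $f^{\theta-\eps}(\cdot,u+\eps\mu)$ by $e^{\sqrt\eps\,\omega f_1}$. With $B=[f_1,f_u]$, Taylor's formula gives
\[
\dot\xi=f_u+\sqrt\eps\,\omega B+\eps\Big((\tfrac12\omega^2-1)W+\sum_i\mu_if_i\Big)+\theta W+O(\eps^{3/2}),
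\]
where the vector fields are evaluated at $\xi$. Expand the solution in $\sqrt\eps$ and $\theta$. The term linear in $\theta$ is the same as in the expansion of $E^\theta(x,u)$, so
\begin{equation}\label{eq:exp}
E^{\theta-\eps}(x,u')=E^\theta(x,u)+\sqrt\eps\,\xi_1(\tau)+\eps\,\xi_2(\tau)+O(\eps^{3/2}).
\end{equation}
Here $\xi_1(0)=\xi_2(0)=0$, $A=Df_u$, and
\begin{align*}
\dot\xi_1&=A\xi_1+\omega B,\\
\dot\xi_2&=A\xi_2+\tfrac12D^2f_u(\xi_1,\xi_1)+\omega\,DB\,\xi_1+(\tfrac12\omega^2-1)W+\textstyle\sum_i\mu_if_i,
\end{align*}
with coefficients evaluated along the trajectory of $z=(x,u)$ under $f$. The remainder in \eqref{eq:exp} is uniform for $z\in Z$ and for $\omega,\mu$ bounded in the supremum norm.

\emph{Choice of $\mu$ and of the amplitudes.} Let $\Phi$ be the transition matrix of $A$ along $\bar z$. Along $\bar z$, define
\[
\Lambda(\lambda,\mu)=\int_0^\tau\Phi(\tau,t)\Big(\lambda(t)W+\sum_i\mu_i(t)f_i\Big)dt .
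\]
If a covector $p_\tau\neq0$ annihilated the range of $\Lambda$, then $p(t)=p_\tau\Phi(\tau,t)$ would satisfy \eqref{eq:ext}. So $\Lambda$ is onto $\R^n$. By density in $L^1$, it is already onto on the step functions of a partition of $[0,\tau]$ into equal intervals $I_1,\dots,I_M$, for some $M$. Choose a linear right inverse $r\mapsto(\lambda^r,\mu^r)$ with values in these step functions, and $\rho>0$ such that $|\lambda^r|\le1$ for $r\in\rho\B$. We take $\mu=\mu^r$.

\emph{Choice of the oscillation.} For $N\in\mathbb N$ and unit vectors $\alpha^1,\dots,\alpha^M\in\R^{n+1}$, take
\[
\omega(t)=2\sqrt{1+\lambda^r(t)}\ \sum_{l=1}^{n+1}\alpha^j_l\sin(2\pi lNMt/\tau)\qquad(t\in I_j).
\]
This function vanishes at the partition points. It is Lipschitz, and it is bounded independently of $N$. As $N\to\infty$, the Riemann--Lebesgue lemma gives $\omega\to0$ and $\frac12\omega^2-1\to\lambda^r$ in the weak-$*$ sense, uniformly in $(r,\alpha)$. Hence, along $\bar z$, we have $\|\xi_1\|_\infty\to0$ and $\xi_2(\tau)\to\Lambda(\lambda^r,\mu^r)=r$, uniformly in $(r,\alpha)$. Fix $N$ so that $|\xi_2(\tau)-r|\le\rho/4$ along $\bar z$.

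The equations for $(x,\xi_1,\xi_2)$ are affine in $u$, so $\xi_2(\tau)$ is jointly continuous in $(z,r,\alpha)$. Since $(r,\alpha)$ ranges over a compact set, $\bar z$ has a neighborhood on which
\begin{equation}\label{eq:xi2}
|\xi_2(\tau)-r|\le\rho/3\qquad\text{for all $r\in\rho\B$ and all $\alpha$.}
\end{equation}

\emph{Removal of the first-order term.} Fix $z$ in this neighborhood, and let $\lambda_j^r$ be the value of $\lambda^r$ on $I_j$. Then
\[
\xi_1(\tau)=\sum_{j=1}^M\sqrt{1+\lambda^r_j}\;T_{z,j}\alpha^j,
\]
where the linear maps $T_{z,j}:\R^{n+1}\to\R^n$ do not depend on $r$. Choose each $\alpha^j$ in the kernel of $T_{z,j}$. Then $\xi_1(\tau)=0$ for every $r$. This choice need not be continuous in $z$, because \eqref{eq:xi2} holds for all $\alpha$.

By \eqref{eq:exp} and \eqref{eq:xi2}, for $\eps$ below a bound independent of $z$, the continuous map
\[
\Gamma(r)=\eps^{-1}\big(E^{\theta-\eps}(x,u')-E^\theta(x,u)\big)
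\]
satisfies $|\Gamma(r)-r|\le\rho/2$ on $\rho\B$. For $|r_*|\le\rho/2$, Brouwer's theorem applied to $r\mapsto r_*+r-\Gamma(r)$ gives a solution of $\Gamma(r)=r_*$. Thus $c=\rho/2$ works. Since $N$ is fixed, \eqref{eq:uprime} gives the bound on $u'-u$.
\end{proof}

It follows that a single perturbed system follows all approximate trajectories of $f$, whatever their duration.

\begin{proposition}[Shadowing]\label{prop:shadow}
Let $f$ be nondegenerate, and let $Q_0\subset\interior Q$ be compact. There are $L_1,L_2>0$ such that the following holds for all small $\delta>0$ and all $T\ge0$. Let $x:[0,T]\to Q_0$ be absolutely continuous with $|\dot x-f(x,u)|\le\delta$ a.e., where $u$ is measurable with values in $U$. Then there is a solution of
\[
\dot y=f(y,u')-L_1\delta\,W(y,u'),\qquad y(0)=x(0),
\]
on $[0,T]$ such that $\|y-x\|_\infty\le L_2\sqrt\delta$ and $\|u'-u\|_\infty\le L_2\sqrt\delta$.
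\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:open} with $\tau=1$ and $\theta=0$. On $[j,j+1]\subset[0,T]$, the trajectory of $f$ from $x(j)$ with input $u$ stays within $L_0\delta$ of $x$, for a constant $L_0$ given by Gronwall's inequality. In particular, it stays in $Q$. Put $L_1=L_0/c$ and $\eps=L_1\delta$. The lemma gives an input that steers $f^{-\eps}$ from $x(j)$ exactly to $x(j+1)$. Concatenate these inputs, and use $u'=u$ on the remaining interval of length less than one. Gronwall's inequality on each interval gives the bound on $y-x$.
\end{proof}

The second consequence is used after jumps. It involves the unperturbed flow map.

\begin{lemma}\label{lem:psi}
Let $f$ be nondegenerate, let $G$ be compact, and let $\beta>0$ satisfy $G+\beta\B\subset Q$. Every $C^\infty$ neighborhood of the identity contains a map $\Psi$ for which there is $\eta>0$ with the following property. If $y\in G$ and $|y'-y|\le2\eta$, then some trajectory of $f$, with inputs in $U$, goes from $\Psi(y')$ to $y$ within $y+\beta\B$.
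\end{lemma}

\begin{proof}
Let $\Psi=e^{-\tau f^\eps(\cdot,0)}$. As $\tau\to0$, this map tends to the identity in $C^\infty$, uniformly for $0<\eps\le1$. Fix $\tau$ so small that $\Psi$ is in the given neighborhood and $\tau|f^\theta|\le\beta/4$ on $\R^n\times U$ for $0\le\theta\le1$. With the constants of Lemma~\ref{lem:open}, fix $\eps\le\min\{1,\eps_0\}$ such that $L\sqrt\eps\,\B\subset U$, and put $2\eta=\min\{c\eps,\beta/2\}$. Every trajectory of $f$ from $\Psi(y')$ with inputs in $U$ stays in $y+\beta\B$ for time $\tau$. So $(\Psi(y'),0)\in Z$. Since $E^\eps(\Psi(y'),0)=y'$, Lemma~\ref{lem:open} with $\theta=\eps$ gives the required input.
\end{proof}

\subsection{A Connecting Lemma for Hybrid Systems}

A guard adds a difficulty that flows do not have. An approximate solution may jump just before it reaches the guard, and at another time cross the guard slightly without jumping. No constant shift of $h$ accommodates both. The proof below arranges for these events to occur at different places.

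\begin{theorem}[Connecting lemma]\label{thm:connect}
Let $\Hs\in\HH$ have a nondegenerate flow map, let $K,F\subset\R^n$ be compact, and let $\beta>0$. Suppose that, for every $\delta>0$, some solution of $\widehat\Hs_\delta$ starts at $x_0$, stays in $K$, and ends in $F$. Then every $C^\infty$ neighborhood of $\Hs$ contains a system with a transversal solution that starts at $x_0$, stays at distance less than $\beta$ from $K$, and ends at distance less than $\beta$ from $F$.
\end{theorem}

\begin{proof}
Let $G=g(D)$ and $K_0=K\cap C'$. Decrease $\beta$ so that $G+\beta\B\subset C^\circ$. The new system has the data
\begin{equation}\label{eq:pert}
\tilde f(x,u)=f^{-\eps}(x,\gamma u),\qquad \tilde g=\Psi\circ g,\qquad
\tilde h=h+s-\sum_{j=1}^Jc_j\psi_j,\qquad\tilde\kappa=\kappa+\sigma .
\end{equation}
Fix $\gamma>1$ near $1$ and $\sigma>0$ near $0$. Take $\Psi$ near the identity, and $\eta>0$, from Lemma~\ref{lem:psi} applied with $\beta/2$. The other quantities are chosen below.

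\emph{Step 1: approximate flows.} A \emph{$\delta$-arc} is an absolutely continuous curve in $K_0+\delta\B$, of any duration $T\ge0$, such that $|\dot x-f(x,u)|\le\delta$ a.e.\ for some measurable $u$ with values in $U$. For $y,z\in K_0$, write $y\leads z$ if, for every $\delta>0$, some $\delta$-arc goes from $y+\delta\B$ to $z+\delta\B$.

Suppose that $y\leads z$ and $y\ne z$. For small $\delta$, the corresponding arcs last at least a fixed time $T_0>0$. Adding $\max\{1-t/T_0,0\}\,d$ with $|d|\le2\delta$ to such an arc moves its starting point by $d$ and gives an $O(\delta)$-arc. It follows that $\leads$ is transitive and that the arcs may be taken to start exactly at $y$. If $y=z$, we use the arc of duration zero.

\emph{Step 2: reduction to finitely many jumps.} A \emph{skeleton} of length $J\ge0$ consists of pairs $(z_j,v_j)\in D$ and points $y_j\in G\cap K$, for $1\le j\le J$, together with $y_0=x_0$ and $z_{J+1}\in F$, such that
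\[
y_{j-1}\leads z_j\quad(1\le j\le J+1),\qquad\quad |y_j-g(z_j,v_j)|\le\eta\quad(1\le j\le J).
\]
We claim that a skeleton exists. Partition $Q$ into $J_0$ cells of diameter at most $\eta$. Follow one of the given solutions of $\widehat\Hs_\delta$. After each jump, skip ahead to the last post-jump state of that solution in the same cell, and continue from there. No later jump lands in that cell, so at most $J_0$ jumps are retained.

The retained flows lie in $K\cap(C'+\delta\B)$. After their inputs are projected onto $U$, they are $o(1)$-arcs as $\delta\to0$. Pass to a sequence $\delta\to0$ along which the number of retained jumps is constant, and along which the jump inputs and the endpoints of the retained flows converge. The limits form a skeleton.

\emph{Step 3: separation of the jump points.} Fix a skeleton of minimal length $J$. For each $j\le J+1$, fix a sequence of $\delta$-arcs from $y_{j-1}$ to $z_j+\delta\B$, with $\delta\to0$. Suppose that these arcs accumulate at $z_i$ for some $i\le J$ with $i\ne j$. Then $y_{j-1}\leads z_i\leads z_j$. If $i>j$, we can delete the jumps $j,\dots,i-1$. If $i<j$, then $y_{i-1}\leads z_j$, and we can delete the jumps $i,\dots,j-1$. Either case contradicts minimality.

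Hence, after discarding finitely many arcs, there is $\rho>0$ such that, for each $i\le J$:
\begin{enumerate}[label=(\roman*)]
\item $z_i+2\rho\B$ is disjoint from $\{x_0\}\cup(G+\beta\B)$ and from all arcs with index $j\ne i$;
\item $\tilde\kappa(x,v_i)>0$ and $|g(x,v_i)-g(z_i,v_i)|\le\eta$ for all $x\in z_i+\rho\B$.
\end{enumerate}
Choose smooth functions $\psi_i:\R^n\to[0,1]$ supported in $z_i+\rho\B$ and equal to one on $z_i+\frac\rho2\B$.

\emph{Step 4: the remaining constants.} Choose $s>0$ so small that $\tilde h$ is as close to $h$ as required for all $c_j\in(2s,3s)$. Next choose $0<\beta'<\min\{\rho,\beta\}/4$ such that
\[
Q_0:=C'+2\beta'\B\subset\interior Q,\qquad h>-s\ \text{ on }Q_0,\qquad h<s\ \text{ on }z_j+2\beta'\B\quad(j\le J).
\]
Finally, choose $\delta\le\beta'$ so small that Proposition~\ref{prop:shadow} applies, $L_2\sqrt\delta<\beta'$, $U+L_2\sqrt\delta\,\B\subset\gamma U$, and $\eps:=L_1\delta$ is as small as required. For each $j$, select a $\delta$-arc from its sequence. For any $c_j\in(2s,3s)$, the system \eqref{eq:pert} now lies in the prescribed neighborhood of $\Hs$.

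\emph{Step 5: the exact solution.} We construct its flows, and the numbers $c_j$, for $j=1,\dots,J+1$ in turn. For $j=1$, let the reference curve be the first arc, which starts at $x_0$. For $j>1$, the solution has just jumped, with input $v_{j-1}$, from a point $w_{j-1}\in z_{j-1}+\rho\B$. Its state is $\Psi(y')$, where $y'=g(w_{j-1},v_{j-1})$. By (ii), $|y'-y_{j-1}|\le2\eta$. Lemma~\ref{lem:psi} gives a trajectory of $f$ from $\Psi(y')$ to $y_{j-1}$ within $y_{j-1}+\frac\beta2\B$. Let the reference curve be this trajectory followed by the $j$th arc.

By Proposition~\ref{prop:shadow}, some trajectory $\phi_j$ of $\tilde f$, with inputs in $U$, starts at the same point as the reference curve and stays at distance less than $\beta'$ from it. By approximation in $L^1$, we may take its input piecewise constant. This trajectory stays in $Q_0$ and at distance less than $\beta$ from $K$. It misses the support of $\psi_i$ for every $i\ne j$, and it ends in $z_j+2\beta'\B$.

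If $j=J+1$, then $\tilde h=h+s>0$ along $\phi_j$, and $\phi_j$ ends at distance less than $\beta$ from $F$. This completes the solution.

If $j\le J$, then $\tilde h=h+s-c_j\psi_j$ along $\phi_j$. For every $c_j\in(2s,3s)$, this function is positive at the start of $\phi_j$ and negative at its end, and it vanishes only where $\psi_j>0$. At the times when $\psi_j(\phi_j(t))>0$, put
\[
\chi(t)=\frac{h(\phi_j(t))+s}{\psi_j(\phi_j(t))}.
\]
By Sard's theorem, we can choose $c_j\in(2s,3s)$ that is neither a critical value of $\chi$ nor its value at a switching time of the input. At the first zero of $\tilde h\circ\phi_j$, the derivative of this function is $\psi_j\dot\chi\ne0$, and hence is negative. Stop the flow there, at a point $w_j\in z_j+\rho\B$, and jump with input $v_j$. By (ii), $\tilde\kappa(w_j,v_j)>0$. The choice of $c_j$ does not affect the other flows, since they miss the support of $\psi_j$.
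\end{proof}

\subsection{Density of Nondegenerate Flow Maps}

For $m=1$, Definition~\ref{def:nd} is closely related to the minimal order property of singular trajectories, which Bonnard and Kupka \cite{BK} proved to be generic; see \cite{CJT} for several inputs. Our condition is different when $m>1$, and it has to cover equilibria. We therefore give a direct proof, in the same spirit of counting conditions on jets.

\begin{proposition}\label{prop:dense}
For all $n,m\ge1$, the nondegenerate flow maps are dense in the $C^\infty$ topology.
\end{proposition}

\begin{proof}
Let $\mathcal P_d$ be the space of polynomial tuples $(f_0,\dots,f_m)$ of degree at most $d$, where $d\ge2n+2$. Polynomials are dense in $C^\infty$. So it suffices to show that the tuples in $\mathcal P_d$ that have a degenerate extremal lie in a semialgebraic set of positive codimension.

\emph{Reduction to analytic inputs.} Let $\zeta=(x,p)$ be a degenerate extremal of $f\in\mathcal P_d$. A subarc is its restriction to an interval of positive length. Let $\Sigma$ be an embedded real-analytic submanifold of $\R^{2n}$ of least dimension that contains a subarc.

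An analytic function on $\Sigma$ that vanishes on a subarc vanishes near that subarc. Indeed, suppose that its least order of vanishing along the subarc is a finite $l\ge1$. Then one of its derivatives of order $l-1$, in a chart of $\Sigma$, vanishes on the subarc and has nonzero differential at one of its points. Near that point, its zero set contradicts the minimality of $\Sigma$.

In particular, the functions $pf_i(x)$ vanish on $\Sigma$ near a subarc. Now consider the requirements that the vector field in \eqref{eq:ext} be tangent to $\Sigma$ and that $pW(x,u)=0$. Locally, they form a linear system $S(\zeta)u=b(\zeta)$ with analytic coefficients, and this system is solvable at $\zeta(t)$ for almost every $t$. Pass to a subarc on which the rank of $S$ is maximal and a fixed minor of that size is nonzero. Cramer's rule, with the other unknowns set to zero, gives an analytic function $\hat u$ such that $S\hat u=b$ on this subarc, and therefore near it in $\Sigma$. The feedback $\hat u$ produces an analytic degenerate extremal, with inputs in $\R^m$. It remains to exclude these.

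\emph{Counting principle.} Suppose that a semialgebraic condition on $(f,w)$ involves $N$ parameters $w$ and, for each fixed $w$, defines a set of codimension greater than $N$ in $\mathcal P_d$. Then the tuples that satisfy it for some $w$ form a set of positive codimension \cite{BCR}, which we discard.

With $w=x$, we first discard the tuples for which, at some zero $x$ of $f_1$, either $\det Df_1(x)=0$ or the matrix $(f_0,f_2,\dots,f_m)(x)$ has rank less than $\min\{m,n\}$. The zeros of $f_1$ are then isolated. An analytic degenerate extremal falls under one of three cases.

\emph{Case 1: $\dot x$ and $f_1(x)$ are independent at some time, say $t=0$.} Put $l=2n$. Let $w$ consist of $x(0)$, $p(0)$, and the Taylor polynomial of $u$ of degree $l$, so that $N=2n+m(l+1)$. The derivatives of orders $0,\dots,l$ at $t=0$ of
\[
a_i(t)=pf_i(x)\quad(1\le i\le m),\qquad a_0(t)=pW(x,u)
\]
all vanish. These are $(m+1)(l+1)=N+1$ polynomial equations in $w$ and the $(l+2)$-jet of $f$ at $x(0)$. We show that, for fixed $w$, their differential in $f$ is onto wherever $\dot x(0)$ and $f_1(x(0))$ are independent. Smooth variations may be used, since only their $(l+2)$-jets matter and $l+2\le d$.

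Choose $e\in\R^n$ with $p(0)e=1$. Near $x(0)$, choose smooth functions $\vartheta$ and $\nu$ such that $\vartheta(x(t))=t$, $\nu(x(t))=0$, and $\nabla\nu\cdot f_1=1$ at $x(0)$. Let $0\le j\le l$.
\begin{itemize}
\item Vary $f_0$ by $\frac12\nu^2\vartheta^je$. This leaves $x,p,a_1,\dots,a_m$ unchanged, and varies $a_0$ by $t^j+O(t^{j+1})$.
\item Vary $f_i$ by $\vartheta^je$ and $f_0$ by $-u_i(\vartheta)\vartheta^je$. This leaves $x$ unchanged, varies $Df_u(x(t))$ by $O(t^j)$, and so varies $p$ by $O(t^{j+1})$. Hence it varies $a_i$ by $t^j+O(t^{j+1})$, and the other functions among $a_1,\dots,a_m$ by $O(t^{j+1})$.
\end{itemize}
These variations form a triangular system, so the differential is onto and the codimension is $N+1$.

\emph{Case 2: $x$ is nonconstant, and $\dot x$ and $f_1(x)$ are always dependent.} Then part of $x$ traces a nontrivial integral curve of $f_1$. Along it, $f_0\in\spn\{f_1,\dots,f_m\}\ne\R^n$. Take as $w$ a point of this curve where the span has maximal dimension. Near that point, a fixed subfamily of $f_1,\dots,f_m$ is a basis of the span along the curve. For fixed $w$, a fixed subfamily, and fixed $f_1,\dots,f_m$, requiring that $f_0$ lie in the span of the subfamily up to order $n$ along the curve imposes at least $n+1$ independent linear conditions on $f_0$. This exceeds $N=n$.

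\emph{Case 3: $x$ is constant.} Then $f(x,u(t))=0$, and $p$ annihilates $f_0(x),\dots,f_m(x)$. If $f_1(x)=0$, then $(f_0,f_2,\dots,f_m)(x)$ has rank less than $\min\{m,n\}$, which was excluded. So $f_1(x)\ne0$. Under this condition, for fixed $(x,u)$, the map
\[
f\mapsto\big(f(x,u),\ f_1(x),\dots,f_m(x),\ A:=Df_u(x),\ W(x,u)\big)
\]
is a submersion, because $W$ is the sum of $D^2f_0(f_1,f_1)$ and terms free of $D^2f_0$. Let $r<n$ be the rank of $(f_1,\dots,f_m)(x)$.

If $r=m$, then $u$ is constant, and the pair $(A,(f_1,\dots,f_m,W))$ is uncontrollable. By the Hautus test, such pairs have codimension at least $m+1$: a complex eigenvalue and a left eigendirection are $n$ complex parameters, and they impose $n+m+1$ linear conditions. Together with $f(x,u)=0$, this gives codimension at least $n+m+1$. The parameters are $w=(x,u)$, so $N=n+m$.

If $r<m$, take $w=(x,u(0),p(0))$ with $|p(0)|=1$, so that $N=2n+m-1$. The equations $f(x,u)=0$ and $pW=0$ are $n+1$ conditions. That $(f_1,\dots,f_m)(x)$ has rank $r$ and columns in $\ker p$ imposes $m+(m-r)(n-1-r)$ conditions. Differentiating $pf_i=0$ gives $pAf_i=0$, which imposes $r$ conditions on $A$. Since $m-r\ge1$, the total is at least $2n+m>N$.
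\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Fix $n,m\ge1$, $Q$, $U$, and $x_0$, and let $\HH$ be as in Definition~\ref{def:class}. There is a residual set $\mathfrak G\subset\HH$, in the $C^\infty$ topology, such that for every $\Hs\in\mathfrak G$, every open $X_f\subset\R^n$, and every closed $X_u\subset\R^n$, the following are equivalent.
\begin{enumerate}[label=\arabic*)]
\item $\Hs$ has a motion plan.
\item There is $\delta'>0$ such that, for every $\delta>0$, $\Hs_\delta$ has a motion plan with margin $\delta'$.
\item There is $\delta'>0$ such that, for every $\delta>0$, $\widehat\Hs_\delta$ has a motion plan with margin $\delta'$.
\item $\Hs$ has a transversal motion plan.
\item There are $a,b>0$ such that HyRRT, run on $\Hs$ under Assumption~\ref{ass}, fails to find a motion plan for $\Hs$ in $k$ iterations with probability at most $ae^{-bk}$.
\end{enumerate}
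\end{theorem}

\begin{proof}
For every $\Hs\in\HH$, the implications 5) $\Rightarrow$ 1) $\Rightarrow$ 2) $\Rightarrow$ 3) are immediate, and Lemma~\ref{lem:trans} gives 4) $\Rightarrow$ 5). We construct $\mathfrak G$ so that 3) $\Rightarrow$ 4).

Fix compact sets $K,F$ and $\beta>0$. Let $\mathfrak A$ be the set of systems in $\HH$ with a transversal solution from $x_0$ that stays at distance less than $\beta$ from $K$ and ends at distance less than $\beta$ from $F$. By Lemma~\ref{lem:trans}, $\mathfrak A$ is open.

Let $\mathfrak B$ be the set of systems for which, for some $\delta>0$, no solution of $\widehat\Hs_\delta$ from $x_0$ stays in $K$ and ends in $F$. This set is open too. Indeed, since $C$ and $D$ are upper semicontinuous in the data, every solution of the disturbed $\delta/2$-inflation of a system close enough to $\Hs$ is a solution of $\widehat\Hs_\delta$.

By Theorem~\ref{thm:connect}, a system with a nondegenerate flow map lies in $\mathfrak B$ or in the closure of $\mathfrak A$. By Proposition~\ref{prop:dense}, the open set $\mathfrak A\cup\mathfrak B$ is therefore dense. Let $\mathfrak G$ be the intersection of these sets over all rational $\beta>0$ and all $K,F$ that are finite unions of closed balls with rational centers and radii.

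Suppose that $\Hs\in\mathfrak G$ satisfies 3). For small $\delta$, the plans in 3) stay in the compact set $\{x\in Q:\dist(x,X_u)\ge\delta'\}$ and end in the compact set $\{x\in Q:\dist(x,\R^n\setminus X_f)\ge\delta'\}$. Cover these sets by $K$ and $F$ from the countable family, and choose a rational $\beta>0$, so that $K+\beta\B$ misses $X_u$ and $F+\beta\B\subset X_f$. For this triple, $\Hs\notin\mathfrak B$. Hence $\Hs\in\mathfrak A$, which gives 4).
\end{proof}

\begin{remark}
The set $\mathfrak G$ does not depend on $X_f$ or $X_u$. The plan in item 1) may use a measurable input, graze the guard, or slide along it. In the other direction, if $\Hs\in\mathfrak G$ has no plan, then for each $\delta'>0$, all sufficiently small inflations have no plan with margin $\delta'$, of any length. Examples~\ref{ex:false} and~\ref{ex:graze} show that $\mathfrak G$ cannot be replaced by $\HH$.
\end{remark}

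\section{Prescribed Flow Maps and Examples}\label{sec:ex}

The first example shows why a larger input bound cannot replace the term $W$ in Proposition~\ref{prop:shadow}.

\begin{example}[One-sided drift]\label{ex:drift}
Let $\dot x_1=u$ and $\dot x_2=x_1^2$. Here $W=(0,2)$, so $f$ is nondegenerate. For every $\delta>0$, the curve $(0,-\delta t)$ satisfies the equations up to an error $\delta$, and it reaches $(0,-1)$. No true trajectory decreases $x_2$, whatever the input bound. The perturbed equation $\dot x_2=x_1^2-2\eps$ allows $x_2$ to move in both directions.
\end{example}

In applications, the flow map often has a structure that should not be perturbed. If its linearizations are controllable, only the input gain has to vary.

\begin{corollary}\label{cor}
Fix a smooth control-affine $f$ whose linearization is controllable along every trajectory in $Q$ with bounded input and positive duration. Consider the systems in $\HH$ with flow map $f(x,\gamma u)$, $\gamma>0$. The conclusion of Theorem~\ref{thm:main} holds for a residual set of $(\gamma,g,h,\kappa)$ in this family.
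\end{corollary}

\begin{proof}
In the proof of Lemma~\ref{lem:open}, the map $\Lambda$ is now onto with $\lambda=0$. Taking $\omega=0$ and dropping the terms in $W$ proves that lemma with every $f^\theta$ replaced by $f$. Proposition~\ref{prop:shadow}, Lemma~\ref{lem:psi}, and Theorem~\ref{thm:connect} then hold with the same replacement, for every member of the family. The perturbation \eqref{eq:pert} stays in the family, which is a Baire space. The proof of Theorem~\ref{thm:main} thus applies within it.
\end{proof}

\begin{example}[Walking robot]
After the feedback transformation used in \cite{WS}, the walking robot flows according to $\dot\theta=\omega$, $\dot\omega=u$, which is a controllable linear system. Corollary~\ref{cor} applies to models with this flow map, a compact operating region, and interior resets. For a generic acceleration bound, guard, and impact map, HyRRT finds an exact plan whenever one exists. The corollary does not single out a particular impact map.
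\end{example}

\section{Conclusion and Future Work}

For generic smooth control-affine hybrid systems with a compact flow set and interior resets, HyRRT is probabilistically complete without inflation. For these systems, solvability of all inflated problems with a fixed margin implies solvability of the original problem. Both facts follow from a connecting lemma in the $C^\infty$ topology that needs only one input.

Genericity is meant in the sense of Baire category, and the proof gives no estimate of the constants $a$ and $b$. The assumption on the resets excludes Zeno behavior. It remains open whether the result extends to resets that land on the guard, and whether it holds for almost every system in a measure-theoretic sense.

\end{document}
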